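# On the limit passage in optimality systems for Henig relaxed control problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Kogut, Leugering and Schiel on linear state-constrained control problems in reflexive spaces, with a convex differentiable cost and a surjective state operator. The theorem says that if the multipliers of the problems relaxed by Henig dilating cones remain bounded, then every solution which is a weak limit of relaxed solutions satisfies the optimality system of the original problem. We rewrite that system as one inequality, affine in the multiplier, and pass to the limit there. The compactness assumptions on the operators and the weak continuity assumptions on the derivatives of the cost are not needed. Under the coerciveness hypothesis of the original theorem, the conclusion holds at every solution.

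**Keywords:** optimal control, state constraints, Henig dilating cone, Lagrange multiplier, saddle point inequality

## 1. Introduction

Pointwise state constraints in Lebesgue spaces are usually described by cones without interior points, so that the Slater condition is not available. One remedy is to enlarge the cone slightly. The dilating cones of vector optimization (see Henig, 1982; Borwein and Zhuang, 1993) were used for this purpose by Khan and Sama (2013). For later work on conical regularization, see Jadamba, Khan and Sama (2019) and Huerga, Khan and Sama (2019).

Kogut, Leugering and Schiel (2016), cited below as KLS, studied this relaxation for abstract linear control problems. They showed that relaxed solutions cluster at solutions of the original problem (KLS, Theorem 4). Their main result (KLS, Theorem 7) derives the optimality system of the original problem from the relaxed systems, provided that the relaxed multipliers are bounded.

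The only proof of that result known to us in this generality is the original one. It estimates the adjoint states, uses the Kuratowski convergence of the cones, and passes to the limit in each of four relations. Two of these relations pair one weakly convergent sequence with another. To handle them, two operators are assumed compact, and the derivatives of the cost are required to converge along weakly convergent sequences. A weak continuity assumption on the derivative also appears in the nonconvex theory of asymptotic optimality conditions (see Börgens, Kanzow, Mehlitz and Wachsmuth, 2020).

The first aim of this paper is to show that such products can be avoided. By convexity, the optimality system is equivalent to a single inequality in which the adjoint state does not occur and the optimal pair enters only through its cost. It is then enough to take the limit of a sequence of numbers and the weak limit of the multipliers, tested against a fixed vector. The whole proof of Theorem 7 of KLS consists of Lemma 2 and the few lines that prove Theorem 2 below. No result of KLS is used.

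The equivalence is a form of the classical saddle point description of multipliers in convex programming (see Kuhn and Tucker, 1951; Luenberger, 1969, Chapter 8), and we prove it in full. Our contribution is its use in this limit passage and the resulting removal of hypotheses.

Our second aim is to keep the account self-contained. We therefore add brief proofs of the convergence of the relaxed solutions and adjoint states, and of the existence of relaxed multipliers. We close with an example concerning the boundedness assumption.

## 2. The control problem and standing assumptions

We study the state-constrained control problem

$$I(u,y)\to\inf, \tag{1}$$

$$L_1u+L_2y+f=0, \tag{2}$$

$$Fy+F_0\in\Lambda,\qquad u\in U_{ad}, \tag{3}$$

for pairs $x=(u,y)$ in $\mathbb X:=\mathbb U\times\mathbb Y_1$, where $f\in\mathbb Z$ and $F_0\in\mathbb W$ are given. All spaces are real. The following assumptions are in force throughout.

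**(A1)** $\mathbb U$, $\mathbb Y_1$, $\mathbb W$ are reflexive Banach spaces, $\mathbb Y$ and $\mathbb Z$ are normed spaces, and $E:\mathbb Y_1\to\mathbb Y$ is a continuous embedding. The set $U_{ad}\subset\mathbb U$ is closed and convex. The closed convex cone $\Lambda\subset\mathbb W$ has a closed base $B$. In particular, $B$ is convex,
$$\Lambda=\{tb: t\ge0,\ b\in B\},\qquad \delta:=\inf_{b\in B}\|b\|>0.$$

**(A2)** $L_1:\mathbb U\to\mathbb Z$, $L_2:\mathbb Y_1\to\mathbb Z$ and $F:\mathbb Y_1\to\mathbb W$ are bounded linear operators, and $L_2$ induces an isomorphism of $\mathbb Y_1/\ker L_2$ onto $\mathbb Z$.

**(A3)** $I:\mathbb U\times\mathbb Y\to\mathbb R$ is convex, bounded below, and weakly sequentially lower semicontinuous on $\mathbb X$. At every point it has partial Gâteaux derivatives $I'_u\in\mathbb U^*$ and $I'_y\in\mathbb Y^*$.

We put
$$G(x):=Fy+F_0,\qquad C:=\{(u,y)\in U_{ad}\times\mathbb Y_1 : L_1u+L_2y+f=0\}.$$
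The set $C$ is closed and convex. The feasible set and the optimal value of (1)–(3) are
$$\Xi:=\{x\in C: G(x)\in\Lambda\},\qquad m:=\inf_\Xi I.$$
A weak cluster point of a sequence always means the weak limit of a subsequence.

**Remark 1** Under (A3), $I$ is Gâteaux differentiable on $\mathbb X$, with
$$\langle I'(x),(v,h)\rangle=\langle I'_u(x),v\rangle+\langle E^*I'_y(x),h\rangle. \tag{4}$$
Indeed, the directional derivative $d$ of $I$ at $x$ is sublinear, and it agrees with the right-hand side $\ell$ of (4) on each factor of $\mathbb X$. Hence $d\le\ell$, and also $d(z)\ge-d(-z)\ge\ell(z)$ for all $z\in\mathbb X$.

## 3. The Henig relaxed problems

**Definition 1** *For $\varepsilon>0$, the Henig dilating cone is the closed convex cone*
$$\Lambda_\varepsilon:=\operatorname{cl}\{t(b+v): t\ge0,\ b\in B,\ \|v\|\le\varepsilon\}. \tag{5}$$

The relaxed problem at level $\varepsilon$ is
$$I(x)\to\inf,\qquad x\in\Xi_\varepsilon:=\{x\in C: G(x)\in\Lambda_\varepsilon\}, \tag{6}$$
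and $m_\varepsilon$ denotes its value. It is immediate from (5) that
$$\Lambda\subset\Lambda_\varepsilon\subset\Lambda_\eta\quad\text{and}\quad m_\eta\le m_\varepsilon\le m\qquad\text{for }0<\varepsilon\le\eta. \tag{7}$$

The next notion and the hypothesis after it come from KLS.

**Definition 2** *A solution of (1)–(3) is attainable if it is the weak limit in $\mathbb X$ of solutions of (6) along some sequence of levels in $(0,\delta)$ decreasing to zero.*

**(H2\*)** For every $\lambda>0$, the set $\{x\in\Xi_\delta: I(x)\le\lambda\}$ is bounded in $\mathbb X$.

The rest of this section shows that attainable solutions exist when $\Xi\neq\emptyset$ and (H2\*) holds. It is not needed for the optimality system at a solution that is assumed to be attainable.

**Lemma 1** *If $0<\varepsilon<\delta$ and $w\in\Lambda_\varepsilon$, then*
$$\operatorname{dist}(w,\Lambda)\le\frac{\varepsilon}{\delta-\varepsilon}\,\|w\|. \tag{8}$$

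**Proof** For $w=t(b+v)$ as in (5), we have $\operatorname{dist}(w,\Lambda)\le t\varepsilon$ and $\|w\|\ge t(\delta-\varepsilon)$. Both sides of (8) are continuous in $w$, so the estimate extends to the closure. □

**Theorem 1** *Assume (A1)–(A3), (H2\*) and $\Xi\ne\emptyset$. Then (6) has a solution for every $\varepsilon\in(0,\delta)$. If $\varepsilon_k\in(0,\delta)$, $\varepsilon_k\to0$, and $x_k$ solves (6) at level $\varepsilon_k$, then $\{x_k\}$ is bounded, its weak cluster points solve (1)–(3), and $m_{\varepsilon_k}\to m$.*

**Proof** The set $\Xi_\varepsilon$ is nonempty, closed and convex. A minimizing sequence is bounded by (H2\*), so it has a weak cluster point. This point lies in $\Xi_\varepsilon$ and solves (6) by lower semicontinuity.

Since $I(x_k)\le m$, the sequence $\{x_k\}$ is bounded as well. Let $x_k\rightharpoonup\bar x$ along a subsequence. Then $\bar x\in C$. The function $x\mapsto\operatorname{dist}(G(x),\Lambda)$ is convex and continuous, hence weakly lower semicontinuous. By (8), it tends to zero along $\{x_k\}$. Thus $\bar x\in\Xi$, and along the subsequence
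$$m\le I(\bar x)\le\liminf_{k\to\infty} m_{\varepsilon_k}\le m.$$
The monotonicity (7) gives the convergence of the whole sequence of values. □

**Remark 2** This proof uses neither the derivatives of $I$ nor the isomorphism in (A2). It permits the value $I=+\infty$ if finiteness of the cost is included in feasibility. It also applies, with weak-$*$ convergence of the controls, when $\mathbb U$ is the dual of a separable Banach space. One then needs $C$ to be sequentially closed and $I$ to be sequentially lower semicontinuous for that convergence. The proof of Theorem 4 of KLS relies on the same two properties.

## 4. Optimality conditions and the passage to the limit

Let $K$ be one of the cones $\Lambda$, $\Lambda_\varepsilon$, and let $\bar x=(\bar u,\bar y)\in C$ satisfy $G(\bar x)\in K$. The *optimality system for $K$ at $\bar x$* consists of the following relations for $p\in\mathbb Z^*$ and $\mu\in\mathbb W^*$:

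$$\langle\mu,\,w-F\bar y-F_0\rangle\le0\qquad\forall\,w\in K, \tag{9}$$

$$L_1\bar u+L_2\bar y+f=0, \tag{10}$$

$$L_2^*p=E^*I'_y(\bar x)+F^*\mu, \tag{11}$$

$$\langle I'_u(\bar x)-L_1^*p,\,u-\bar u\rangle\ge0\qquad\forall\,u\in U_{ad}. \tag{12}$$

Relation (10) is part of the condition $\bar x\in C$. Since $L_2$ is onto, (11) has at most one solution $p$ for given $\bar x$ and $\mu$.

**Lemma 2** *Let $\bar x\in C$, $G(\bar x)\in K$ and $\mu\in\mathbb W^*$. There is $p\in\mathbb Z^*$ such that (9)–(12) hold if and only if*
$$I(\bar x)\le I(x)+\langle\mu,\,G(x)-w\rangle\qquad\forall\,x\in C,\ \forall\,w\in K. \tag{13}$$

**Proof** With $x=\bar x$, inequality (13) is (9). With $w=G(\bar x)$, it says that $\bar x$ minimizes the convex function $I+\langle\mu,G(\cdot)\rangle$ on $C$. Conversely, (13) is the sum of these two special cases. Put $q:=E^*I'_y(\bar x)+F^*\mu$. By convexity and (4), the minimum property is equivalent to
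$$\langle I'_u(\bar x),u-\bar u\rangle+\langle q,y-\bar y\rangle\ge0\qquad\forall\,(u,y)\in C. \tag{14}$$
So we have to show that (14) holds exactly when some $p$ satisfies (11) and (12).

Testing (14) with $(\bar u,\bar y\pm s)$, $s\in\ker L_2$, shows that $q$ vanishes on $\ker L_2$. By (A2), the formula $\langle p,L_2h\rangle:=\langle q,h\rangle$ then defines $p\in\mathbb Z^*$. Thus (14) implies that (11) has a solution.

Whenever $p$ solves (11), we have for $(u,y)\in C$
$$\langle q,y-\bar y\rangle=\langle p,L_2(y-\bar y)\rangle=-\langle L_1^*p,u-\bar u\rangle .$$
Every $u\in U_{ad}$ occurs in some pair of $C$, because $L_2$ is onto. Hence, for such $p$, conditions (14) and (12) coincide. □

We can now prove the main result.

**Theorem 2** *Assume (A1)–(A3). Let $x^0=(u^0,y^0)$ solve (1)–(3), and suppose that $x^0$ is attainable or that (H2\*) holds. Let $\varepsilon_k\in(0,\delta)$, $\varepsilon_k\to0$, and let $(p_k,\mu_k)$ satisfy the optimality system for $\Lambda_{\varepsilon_k}$ at some $x_k\in\Xi_{\varepsilon_k}$, with $\sup_k\|\mu_k\|<\infty$.*

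*Then there are $p\in\mathbb Z^*$ and $\mu\in\mathbb W^*$ satisfying the optimality system (9)–(12) for $\Lambda$ at $x^0$. Any weak cluster point of $\{\mu_k\}$ may be taken as $\mu$.*

**Proof** First,
$$\lim_{\varepsilon\to0}m_\varepsilon=I(x^0). \tag{15}$$
Indeed, by (7) the limit exists and is at most $I(x^0)$. If $x^0$ is attainable, the opposite inequality is the lower semicontinuity of $I$. Under (H2\*), it follows from Theorem 1.

Since $\mathbb W$ is reflexive, $\{\mu_k\}$ has a weak cluster point. Let $\mu$ be any such point, and pass to a subsequence with $\mu_k\rightharpoonup\mu$. Fix $x\in C$ and $w\in\Lambda$. As $\Lambda\subset\Lambda_{\varepsilon_k}$, Lemma 2 gives
$$m_{\varepsilon_k}\le I(x_k)\le I(x)+\langle\mu_k,\,G(x)-w\rangle .$$
Letting $k\to\infty$, we obtain
$$I(x^0)\le I(x)+\langle\mu,\,G(x)-w\rangle .$$
This is (13) for $K=\Lambda$ and $\bar x=x^0$, and Lemma 2 provides $p$. □

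**Remark 3** Theorem 2 contains Theorem 7 of KLS, whose conclusion (61)–(64) is our system for $\Lambda$ at an attainable solution. In the labelling of that paper:

- Conditions (j) and (H3) give (A1).
- Conditions (jj) and (jjj) give (A2), since weakly continuous linear operators are bounded.
- Condition (jv) gives (A3), since an everywhere differentiable functional is finite.
- Condition (vjjj) supplies the bounded Lagrange multipliers of the relaxed problems (see also Remark 4).

We have not used the compactness of $F$ in (jjj), the continuity conditions (v) and (vj) on $I'_y$ and $I'_u$, the compactness of $L_1^*$ in (vjj), or (H1\*). Of the two assumptions (H2\*) and attainability, either one suffices.

The proof did not require the adjoint states to converge. They do so nevertheless, by a standard argument for gradients of convex functions (compare Rockafellar, 1970, Section 24).

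**Corollary 1** *Under the assumptions of Theorem 2, $p_k\rightharpoonup p$ in $\mathbb Z^*$ along every subsequence for which $\mu_k\rightharpoonup\mu$.*

**Proof** Taking $x\in\Xi_{\varepsilon_k}$ and $w=G(x)$ in (13) shows that $x_k$ minimizes $I$ on the convex set $\Xi_{\varepsilon_k}$, which contains $x^0$. Hence $I(x_k)=m_{\varepsilon_k}$ and $\langle I'(x_k),x^0-x_k\rangle\ge0$. For $h\in\mathbb Y_1$ and $t>0$, convexity now yields
$$t\,\langle I'_y(x_k),Eh\rangle\le I(u^0,y^0+th)-m_{\varepsilon_k}.$$
Divide by $t$, let $k\to\infty$ using (15), and then let $t\to0$. This gives $\limsup_k\langle I'_y(x_k),Eh\rangle\le\langle I'_y(x^0),Eh\rangle$. The same holds for $-h$, so $\langle I'_y(x_k),Eh\rangle\to\langle I'_y(x^0),Eh\rangle$. By (11), $\langle p_k,L_2h\rangle\to\langle p,L_2h\rangle$. Finally, by (A1)–(A2), $L_2$ is onto and $\mathbb Z$ is reflexive. □

## 5. The boundedness assumption and an example

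Theorem 2 takes the relaxed multipliers as given. Their existence, which KLS (Corollary 2) deduce from a general multiplier rule, follows directly from Lemma 2 and the classical Slater separation argument (see Luenberger, 1969, Chapter 8).

**Proposition 1** *Assume (A1)–(A3). Suppose that some $\hat x\in\Xi$ has $G(\hat x)\neq0$, and write $G(\hat x)=tb$ with $t>0$, $b\in B$. Let $x_\varepsilon$ solve (6), where $0<\varepsilon<\delta$. Then the optimality system for $\Lambda_\varepsilon$ at $x_\varepsilon$ has a solution $(p_\varepsilon,\mu_\varepsilon)$, and every solution satisfies*
$$t\varepsilon\,\|\mu_\varepsilon\|\le I(\hat x)-m_\varepsilon. \tag{16}$$

**Proof** By (5), $\Lambda_\varepsilon$ contains the closed ball of radius $t\varepsilon$ about $G(\hat x)$. Therefore $(0,I(\hat x)+1)$ is an interior point of the convex set
$$A:=\{(G(x)-w,\,r): x\in C,\ w\in\Lambda_\varepsilon,\ r>I(x)\}\subset\mathbb W\times\mathbb R,$$
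whereas $(0,m_\varepsilon)\notin A$. The Hahn–Banach theorem gives $(\mu_\varepsilon,\lambda)\ne0$ such that $\langle\mu_\varepsilon,a\rangle+\lambda r\ge\lambda m_\varepsilon$ for $(a,r)\in A$, with strict inequality at interior points. Since $I(\hat x)\ge m_\varepsilon$, this forces $\lambda>0$, and we normalize $\lambda=1$. Letting $r\downarrow I(x)$ gives (13) for $K=\Lambda_\varepsilon$ and $\bar x=x_\varepsilon$, so Lemma 2 applies.

To obtain (16), put $x=\hat x$ in (13) and let $w$ run through the ball above. □

The next statement is a converse to Theorem 2. The link between existence of a multiplier and boundedness of the regularized multipliers is known to us from the work on conical regularization cited in Section 1, and we claim no priority for it.

**Corollary 2** *Assume (A1)–(A3) and (H2\*). Let $x^0$ solve (1)–(3), with $G(x^0)\ne0$. If the optimality system for $\Lambda$ at $x^0$ has a solution $(p,\mu)$, then the relaxed multipliers $\mu_\varepsilon$, $0<\varepsilon\le\delta/2$, are uniformly bounded.*

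**Proof** Let $\mu_\varepsilon$ be a multiplier at a solution $x_\varepsilon$ of (6). Inequality (13) at $x^0$, tested with $x=x_\varepsilon$, gives $m-m_\varepsilon\le\|\mu\|\operatorname{dist}(G(x_\varepsilon),\Lambda)$. Combining this with (8), and with (16) for $\hat x=x^0$, we get
$$\|\mu_\varepsilon\|\le\frac{\|\mu\|\,\|G(x_\varepsilon)\|}{t(\delta-\varepsilon)}.$$
The pairs $x_\varepsilon$ are uniformly bounded by (H2\*), since $I(x_\varepsilon)\le m$. □

**Example 1** Boundedness of the multipliers does not follow from the other assumptions. Take $\mathbb U=\mathbb Y_1=\mathbb Y=\mathbb Z=U_{ad}=\mathbb R$, the state equation $y-u=0$, and
$$I(u,y)=(u+1)^2,\qquad \mathbb W=\ell^2,\qquad \Lambda=\ell^2_+,\qquad G(u,y)=\Big(\frac yn+\frac1{n^2}\Big)_{n\ge1},$$
with the base $B=\{w\in\ell^2_+:\sum_n w_n/n=1\}$. Then (A1)–(A3) and (H2\*) hold, and $\Xi=\{(u,u):u\ge0\}$. The unique solution is $x^0=(0,0)$, and it is attainable by Theorem 1.

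Testing (9) with $w=G(x^0)\pm n^{-2}e_n$, where $e_n$ is the $n$-th unit vector, gives $\mu=0$. Then (11) gives $p=0$, and (12) becomes $2u\ge0$ for all $u\in\mathbb R$, which is false. Relaxed multipliers exist by Proposition 1, so by Theorem 2 their norms tend to infinity as $\varepsilon\to0$.

**Remark 4** Condition (vjjj) of KLS speaks of Lagrange multipliers but lists only the relations corresponding to our (9)–(11). It has to be understood as including (12), which is how their proof uses it. Indeed, Example 1 satisfies all the other hypotheses of their Theorem 7, and $p_\varepsilon=0$, $\mu_\varepsilon=0$ satisfy (9)–(11) at every level, although the limit system has no solution.

## References

BÖRGENS, E., KANZOW, C., MEHLITZ, P. and WACHSMUTH, G. (2020) New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions. *SIAM Journal on Optimization* **30** (4), 2956–2982. arXiv:1912.06531.

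BORWEIN, J. M. and ZHUANG, D. (1993) Super efficiency in vector optimization. *Transactions of the American Mathematical Society* **338** (1), 105–122.

HENIG, M. I. (1982) Proper efficiency with respect to cones. *Journal of Optimization Theory and Applications* **36**, 387–407.

HUERGA, L., KHAN, A. A. and SAMA, M. (2019) A Henig conical regularization approach for circumventing the Slater conundrum in linearly $\ell^p_+$-constrained least squares problems. *Journal of Applied and Numerical Optimization* **1** (2), 117–129.

JADAMBA, B., KHAN, A. A. and SAMA, M. (2019) Stable conical regularization by constructible dilating cones with an application to $L^p$-constrained optimization problems. *Taiwanese Journal of Mathematics* **23** (4), 1001–1023.

KHAN, A. A. and SAMA, M. (2013) A new conical regularization for some optimization and optimal control problems: Convergence analysis and finite element discretization. *Numerical Functional Analysis and Optimization* **34** (8), 861–895.

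KOGUT, P. I., LEUGERING, G. and SCHIEL, R. (2016) On the relaxation of state-constrained linear control problems via Henig dilating cones. *Control and Cybernetics* **45** (2).

KUHN, H. W. and TUCKER, A. W. (1951) Nonlinear programming. In: *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*. University of California Press, Berkeley, 481–492.

LUENBERGER, D. G. (1969) *Optimization by Vector Space Methods*. Wiley, New York.

ROCKAFELLAR, R. T. (1970) *Convex Analysis*. Princeton University Press, Princeton.
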